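\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\grad}{\mathsf{grad}}
\newcommand{\Exp}{\mathsf{Exp}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\W}{W^{1,1}_{\mathrm{loc}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
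\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Riemannian Bilevel Optimization without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theory of Riemannian bilevel optimization rests on a geodesically strongly convex lower level, which cannot exist on a compact manifold. On Grassmann, Stiefel and rotation manifolds the lower-level solution is discontinuous and its Hessian can be singular. We determine exactly when the hypergradient remains correct. Suppose that a constraint qualification holds, that the lower-level solution is unique almost everywhere, and that the nondegenerate local minimizers form a connected set. Then the hypergradient is unbiased for all upper-level objectives and smooth data distributions if and only if the lower level has no spurious local minimizer. If it has one, no estimator of the gradient is uniformly consistent over bounded densities. We also prove a quadratic tail bound for the smallest Hessian eigenvalue, which takes the place of strong convexity and is explicit for Gaussian data. We obtain deterministic and stochastic algorithms that need $\cO(\epsilon^{-1})$ and $\cO(\epsilon^{-2}\log(1/\epsilon))$ iterations. They apply to principal component analysis, Procrustes problems and discriminant analysis with no assumption on the eigengap.
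\end{abstract}

\section{Introduction}

Bilevel problems with variables on manifolds appear in meta learning, in robust estimation, and in neural networks that contain an eigendecomposition or a projection onto the rotation group \citep{LiMa,Han,Ionescu,Levinson}. Let $\M$ and $\N$ be Riemannian manifolds. We study the deterministic problem
\begin{equation}\label{det}
\min_{x\in\M,\ y\in\N} f(x,y)\qquad\text{s.t.}\qquad y\in\argmin_{y'\in\N} g(x,y'),
\end{equation}
and the stochastic problem
\begin{equation}\label{sto}
\min_{x\in\M}\ \Phi(x):=\E_\xi\, F\big(x,y^*(A(x,\xi));\xi\big),\qquad y^*(a)=\argmin_{y\in\N} g(a,y).
\end{equation}
In \eqref{sto} the variable $x$ and the data $\xi$ determine the parameter $a=A(x,\xi)$ of the lower level. For instance, $a$ may be a covariance matrix of learned features and $y^*(a)$ its leading eigenspace. Each sample has its own lower-level problem, as in contextual bilevel optimization \citep{Hu}.

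Write $G(x,y;\xi)=g(A(x,\xi),y)$, and let $H$ be the Riemannian Hessian of $G$ in $y$. For a geodesically strongly convex lower level, \citet{LiMa} showed that differentiating through the lower-level solution gives the \emph{hypergradient}
\begin{equation}\label{hyper}
h(x,\xi)=\grad_xF-\grad^2_{y,x}G\big[H^{-1}\grad_yF\big],
\end{equation}
with all terms evaluated at that solution. Their algorithms reduce the squared gradient norm to $\epsilon$ in $\cO(\epsilon^{-1})$ deterministic or $\cO(\epsilon^{-2})$ stochastic outer iterations.

A geodesically convex function on a compact connected manifold is constant, so this theory excludes spheres, Grassmannians, Stiefel manifolds and rotation groups from the lower level. One may assume instead that $H\succeq\mu I$ at every lower-level solution, which for an eigenspace means a uniform eigengap. However, the upper level can be drawn to exactly those points where this fails. Let $\N$ be the unit circle, $x\in\RR^2$, and
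\begin{equation}\label{circle}
g(x,y)=-\langle x,y\rangle,\qquad f(x,y)=\langle x,y\rangle+y_1 .
\end{equation}
Then $y^*(x)=x/\|x\|$ is discontinuous at the origin, and the hypergradient has norm at least one wherever it is defined. The solution of \eqref{det} is $x=0$, $y=(-1,0)$, where $H=0$. Averaging over data, as in \eqref{sto}, produces a smooth objective. But $h$ does not see the discontinuities of $y^*$, so there is no evident reason for $\E h$ to be the gradient of that objective.

This leaves a basic question: \emph{for which lower-level problems is the hypergradient correct, and do the convergence rates survive without convexity?}

\subsection{Main results}

We work with \emph{regular} families $g$. The main requirement is Robinson's constraint qualification for the system $\grad_yg=0$, $H\succeq0$. It holds for strongly convex families. It also holds for every family $g_0(y)-\langle a,y\rangle$ on a compact submanifold of a sphere.

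Our main result, Theorem \ref{main}, gives a necessary and sufficient condition for the identity $\grad\Phi=\E h$: no connected branch of nondegenerate local minimizers may contain both a unique global minimizer and a spurious one. When there is one branch, as for the families $g_0(y)-\langle a,y\rangle$ on a connected manifold, this says that
\begin{center}
\emph{the hypergradient is unbiased if and only if there are no spurious local minimizers.}
\end{center}
The failure is not specific to \eqref{hyper}. When the condition is violated, no estimator recovers $\grad\Phi$ uniformly over bounded data densities.

Second, the smallest eigenvalue $\lambda$ of $H$ at the solution satisfies $\PP(\lambda\le t)\le(t/\mu)^2$ for some $\mu>0$. For linear tilts with Gaussian noise of size $\sigma$ one can take $\mu=\sigma/(4w)$, where $w$ is the Gaussian width of $\N$ (Theorem \ref{gauss}). In that model we also compute the bias exactly. One spurious minimizer is enough to produce a problem with $\E h=-\grad\Phi\neq0$ everywhere.

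Third, we give algorithms for \eqref{det} and \eqref{sto} whose iteration counts have the same dependence on $\epsilon$ as in the strongly convex case, up to one logarithm (Theorems \ref{detthm} and \ref{stothm}, Table \ref{tab}). Section \ref{apps} verifies the hypotheses on the standard matrix manifolds.

\begin{table}[ht]
\centering\small
\begin{tabular}{c||c|c}
\hline
 & \citet{LiMa} & This paper\\
\hline\hline
Lower-level manifold & Hadamard & any compact manifold\\
Lower-level objective & strongly convex & regular, no spurious minimizer\\
Solution map & Lipschitz & may be discontinuous\\
Hessian at the solution & $H\succeq\mu I$ & may be singular\\
Deterministic iterations & $\cO(\epsilon^{-1})$ & $\cO(\epsilon^{-1})$\\
Stochastic iterations & $\cO(\epsilon^{-2})$ & $\cO(\epsilon^{-2}\log(1/\epsilon))$\\
\hline
\end{tabular}
\caption{Assumptions and outer iteration counts. The oracles differ. Our deterministic method uses third derivatives and a convex subproblem. Our stochastic method solves one lower-level problem per sample, whereas \citet{LiMa} take gradient steps on a single averaged lower level.}
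\label{tab}
\end{table}

\subsection{Related works}

\textbf{Bilevel optimization.} Rates for strongly convex lower levels go back to \citet{Ghadimi} and \citet{Ji}, and were extended to manifolds by \citet{LiMa}, \citet{Han} and \citet{Dutta}. \citet{ChenAgg} study a Riemannian gradient aggregation method. Analyses of nonconvex lower levels usually assume a Polyak--{\L}ojasiewicz inequality \citep{ChenXuZhang,Masiha} or a parametric Morse or Morse--Bott condition \citep{Arbel,Bolte}. These assumptions rule out the change in the solution set that occurs in \eqref{circle}. \citet{Jiang} allow discontinuities and smooth the upper-level objective. \citet{Berthet} differentiate perturbed optimizers through the score of a known noise density. Our stochastic method does not use the density of the data. The instability of derivatives of eigenvectors near a repeated eigenvalue is a well-known practical problem \citep{Wang}.

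\textbf{Derivatives of discontinuous estimators.} Jumps add boundary terms to pathwise gradients \citep{Lee}. The results closest to ours concern Stein's risk estimate. \citet{HansenSokol} show that the divergence of a metric projection can underestimate its degrees of freedom, because the distributional derivative has a positive singular part. \citet{Hansen} proves that no such loss occurs for the truncated singular value decomposition. We treat general nonlinear families and characterize the absence of a singular part by the optimization landscape.

\textbf{Geometry of minimizers.} The third-derivative argument in Lemma \ref{small} is adapted from the study of conjugate points in the cut locus \citep{Itoh,Mantegazza}. Submanifolds whose height functions have no spurious minimizers belong to the theory of tight embeddings \citep{Kuiper}. For eigenspaces, our tail bound is a level repulsion estimate; see \citet{Mangoubi} for such estimates for Gaussian perturbations of a fixed matrix. Our proof uses no matrix structure.

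\section{Preliminaries on Riemannian Optimization}

Manifolds have no boundary and have positive dimension, and smooth means $C^\infty$. We refer to \citet{Boumal} for gradients, Hessians, retractions and the exponential map $\Exp$.

Let $\cA\subset\RR^d$ be open and let $g:\cA\times\N\to\RR$ be smooth. At $(a,y)$ we write $H$ for the Riemannian Hessian in $y$, $\lambda$ for its smallest eigenvalue, and
\[
B=\grad^2_{a,y}g:\RR^d\to\T_y\N,\qquad Bu=\D_a\grad_yg[u],
\]
for the cross-derivative. Reversing the subscripts gives the adjoint. The covariant derivative of $H$ along $X\in\RR^d\times\T_y\N$ is $\nabla_XH$, and $\pi(a,y)=a$.

\begin{definition}[Minimizers and branches]
Let $\Gamma$ be the closed set of pairs $(a,y)$ such that $y$ is a global minimizer of $g(a,\cdot)$, and let
\[
\cS=\{(a,y):\grad_yg=0,\ H\succeq0\},\qquad \cU=\{(a,y):\grad_yg=0,\ H\succ0\}.
\]
A local minimizer is \emph{spurious} if it is not global, and \emph{nondegenerate} if $H\succ0$. A \emph{branch} is a connected component of $\cU$. It is \emph{active} if it contains a pair $(a,y)$ for which $y$ is the only global minimizer of $g(a,\cdot)$.
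\end{definition}

By the implicit function theorem, $\cU$ is locally the graph of a smooth map $y(a)$ with $\D y=-H^{-1}B$. Moreover, $y(a)$ is the only critical point in a fixed neighborhood. We call this map a \emph{continuation}.

\begin{definition}[Weak derivatives]
A locally integrable function belongs to $\W$ if its distributional gradient is a locally integrable function, and to $BV_{\mathrm{loc}}$ if that gradient is a locally finite measure. A locally bounded map $y:\cA\to\N$ belongs to $\W$ if $\theta\circ y$ does for every smooth $\theta:\N\to\RR$.
\end{definition}

We write $\Hm^s$ for Hausdorff measure and use the following standard facts. The first is Theorem 3.4.3 of \citet{Federer}. For the others see \citet{Evans} and \citet{Ambrosio}.

\begin{lemma}\label{facts}
\begin{enumerate}
\item[(i)] For a smooth map from a manifold to $\RR^d$, the image of the set where the differential has rank at most $r$ has Hausdorff dimension at most $r$.
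\item[(ii)] Let $\Lambda\subset\cA$ be relatively closed with $\Hm^{d-1}(\Lambda)=0$. A locally bounded function that is smooth off $\Lambda$, and whose gradient is locally integrable on $\cA$, belongs to $\W(\cA)$.
\item[(iii)] A function in $\W$ on a ball that takes only the values $0$ and $1$ is constant almost everywhere.
\item[(iv)] A finite convex function on $\RR^d$ is differentiable almost everywhere, and its distributional Hessian is a positive semidefinite matrix of locally finite measures. If $y\in BV_{\mathrm{loc}}$ and $\theta$ is Lipschitz, then $\theta\circ y\in BV_{\mathrm{loc}}$ and $|\D(\theta\circ y)|\le\mathrm{Lip}(\theta)|\D y|$. The derivative of a function in $BV_{\mathrm{loc}}$ vanishes on $\Hm^{d-1}$-null sets.
\end{enumerate}
\end{lemma}

\section{Bilevel hypergradient estimation without convexity}

We call the family $g$ \emph{regular} if it satisfies the next two assumptions.

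\begin{assumption}\label{as1}
For every compact $K\subset\cA$, the set $\Gamma\cap\pi^{-1}(K)$ is compact and projects onto $K$. For almost every $a$, the global minimizer $y^*(a)$ is unique.
\end{assumption}

The first part is automatic when $\N$ is compact.

\begin{assumption}[Constraint qualification]\label{as2}
At every point of $\cS$:
\begin{enumerate}
\item[(i)] the map $(u,v)\mapsto Bu+Hv$ is onto $\T_y\N$;
\item[(ii)] there is $X=(u,v)$ with $Bu+Hv=0$ such that $\nabla_XH$ is positive definite on $\ker H$.
\end{enumerate}
\end{assumption}

This is Robinson's condition \citep{Bonnans} for the system that defines $\cS$. It is vacuous where $H\succ0$. Elsewhere, it asks that a change of parameter can make the point nondegenerate. Let $\cC$ be the set of pairs at which $\grad_yg=0$ and (i) holds. It is a $d$-dimensional submanifold containing $\cS$, with tangent space $\{(u,v):Bu+Hv=0\}$. In particular,
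\begin{equation}\label{kernel}
\ker\D(\pi|_\cC)=\{0\}\times\ker H .
\end{equation}

\begin{definition}
An instance of \eqref{sto} is \emph{admissible} if $F$ and $A$ are smooth, $\xi$ has a smooth density with compact support in an open set $\Xi\subset\RR^q$, and $\D_\xi A$ is onto $\RR^d$ throughout $\M\times\Xi$.
\end{definition}

An example is the shift model $A(x,\xi)=x+\xi$, with $x$ in a small ball about the origin.

\begin{theorem}\label{main}
For a regular family $g$, the following are equivalent.
\begin{enumerate}
\item[(a)] No active branch contains a spurious minimizer.
\item[(b)] The solution map $y^*$ belongs to $\W$.
\item[(c)] For every admissible instance, $\grad\Phi(x)=\E\,h(x,\xi)$ at every $x$.
\item[(d)] For every smooth $\theta:\N\to\RR$, every ball $V$ with $\overline V\subset\cA$ and every $C>0$, the vector $\nabla_x\E\,\theta(y^*(x+\xi))|_{x=0}$ can be estimated from $n$ independent samples of $\xi$, with an error that tends to zero in probability uniformly over smooth densities $p\le C$ with compact support in $V$.
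\end{enumerate}
They hold if $g$ has no spurious minimizer. If $\cU$ is connected, they hold only in that case.
\end{theorem}

The proof uses three lemmas. The first two do not need the uniqueness in Assumption \ref{as1}. We begin by bounding the measure of the nearly degenerate problems.

\begin{lemma}\label{tail}
The set $\cU$ is dense in $\cS$. For every compact $K\subset\cA$ there is $C_K$ such that, for all $t>0$, the set of $a\in K$ having a global minimizer with $\lambda\le t$ has Lebesgue measure at most $C_Kt^2$.
\end{lemma}

\begin{proof}
Let $z_0\in\cS$ have $\lambda(z_0)=0$. Extend the vector in Assumption \ref{as2}(ii) to a smooth field $X$ on $\cC$ near $z_0$. The function $\lambda$ is locally Lipschitz. Its right derivative along $X$ at $z$ is the minimum of $\langle v,(\nabla_XH)v\rangle$ over the unit eigenvectors of $H(z)$ for $\lambda(z)$. As $z\to z_0$, these eigenvectors accumulate only in $\ker H(z_0)$. Hence, near $z_0$, $\lambda$ increases along the flow of $X$ at a rate of at least some $c>0$. In particular $z_0$ is a limit of points of $\cU$.

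In a flow box about $z_0$, each flow line spends time at most $t/c$ in $\{0\le\lambda\le t\}$. Finitely many such boxes cover the degenerate points of the compact set $\Gamma\cap\pi^{-1}(K)$, and $\lambda$ is bounded away from zero on the rest of it. Therefore
\[
E_t=\{z\in\Gamma:\pi(z)\in K,\ \lambda(z)\le t\}
\]
has volume at most $C_1t$ in $\cC$.

Next we bound the Jacobian of $\pi|_\cC$ on $E_t$. Let $v$ be a unit vector with $Hv=\lambda v$. The map in Assumption \ref{as2}(i) sends $(0,v)$ to $\lambda v$, and by compactness it has a right inverse of norm at most $C_2$. So some tangent vector of $\cC$ lies within $C_2\lambda$ of $(0,v)$. If $C_2\lambda\le1/2$, this vector has length at least $1/2$ and its projection has length at most $C_2\lambda$. All singular values of $\D(\pi|_\cC)$ are at most one. Thus the Jacobian is at most $2C_2\lambda$, which is also true if $C_2\lambda>1/2$. By the area formula, $\pi(E_t)$ has measure at most $2C_1C_2t^2$.
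\end{proof}

Degenerate critical points typically occur along a hypersurface of parameters. Degenerate minimizers are rarer by one more dimension.

\begin{lemma}\label{small}
Let $\Lambda$ be the set of $a$ for which some global minimizer is degenerate. Then $\Lambda$ is closed in $\cA$ and $\Hm^{d-1}(\Lambda)=0$.
\end{lemma}

\begin{proof}
Closedness follows from Assumption \ref{as1}. Where $\dim\ker H\ge2$, the rank of $\pi|_\cC$ is at most $d-2$ by \eqref{kernel}. By Lemma \ref{facts}(i), these points have an $\Hm^{d-1}$-null image.

Near a point of $\Gamma$ with $\dim\ker H=1$, the eigenvalue $\lambda$ is simple and smooth. Assumption \ref{as2}(ii) gives $\dd\lambda\ne0$ on $\cC$, so $\cC_0=\{z\in\cC:\lambda(z)=0\}$ is locally a manifold of dimension $d-1$. Take $(a,y)\in\cC_0\cap\Gamma$ and a unit vector $v\in\ker H$. The function $s\mapsto g(a,\Exp_y(sv))$ has a minimum at zero, where its first two derivatives vanish. Its third derivative must vanish as well, that is,
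\[
\dd\lambda[(0,v)]=\langle v,(\nabla_{(0,v)}H)v\rangle=0 .
\]
Hence $(0,v)$ is tangent to $\cC_0$. It lies in the kernel of $\D\pi$, so $\pi|_{\cC_0}$ has rank at most $d-2$ at $(a,y)$. We apply Lemma \ref{facts}(i) again and take a countable cover. (If $d=1$, the rank bounds show that $\Lambda$ is empty.)
\end{proof}

Let $\cG$ be the set of $a$ whose global minimizer is unique and nondegenerate. It is open, and it has full measure by Assumption \ref{as1} and Lemma \ref{small}. On $\cG$ the map $y^*$ is smooth, with $\D y^*=-H^{-1}B$. Lemma \ref{tail} shows that this pointwise derivative is locally integrable on $\cA$. When $A(x,\xi)\in\cG$, the chain rule shows that \eqref{hyper} is the $x$-gradient of $F(x,y^*(A(x,\xi));\xi)$. From now on, $\lambda(a)$ means $\lambda(a,y^*(a))$.

\begin{lemma}\label{smooth}
For an admissible instance, $\Phi$ and $\E h$ are smooth. For every compact subset of $\M$ there is $\mu>0$ such that, for all $x$ in that subset,
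\begin{equation}\label{tailbound}
\PP\big(\lambda(A(x,\xi))\le t\big)\le(t/\mu)^2\qquad\text{for all }t>0 .
\end{equation}
\end{lemma}

\begin{proof}
Work near a point $x_0$. By a partition of unity, we may restrict $\xi$ to a set on which $(a,\omega)=(A(x,\xi),\omega(\xi))$ are coordinates for all $x$ near $x_0$, for a suitable $\omega$. After changing variables and integrating out $\omega$, we have
\[
\Phi(x)=\int k_0(x,a,y^*(a))\,\dd a,\qquad
\E h=\int\Big(k_1(x,a,y^*(a))+k_2(x,a,y^*(a))[\D y^*(a)]\Big)\dd a .
\]
The $k_i$ are smooth and vanish for $a$ outside a compact set, and $k_2$ acts linearly. Since $y^*$ is locally bounded and $\D y^*$ is locally integrable, both integrals are smooth in $x$. The same change of variables shows that $A(x,\xi)$ has a bounded density, uniformly for $x$ near $x_0$. Lemma \ref{tail} then gives \eqref{tailbound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
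(a)$\Rightarrow$(b). Let $a_0\notin\Lambda$. Its global minimizers are isolated and form a compact set, so there are finitely many. On a small ball about $a_0$, every global minimizer is one of their continuations. The minimizer is unique at some point of this ball, so one continuation lies on an active branch. By (a), it is a global minimizer throughout the ball, and hence equals $y^*$ almost everywhere there. Thus $y^*$ has a representative that is smooth off $\Lambda$. Its derivative is locally integrable on $\cA$, so Lemmas \ref{small} and \ref{facts}(ii) give (b).

(b)$\Rightarrow$(a). Let $(a_0,y_0)\in\cU$. Choose a ball $V$ about $a_0$ and a neighborhood $O$ of $y_0$ in which the continuation $y(a)$, $a\in V$, is the only critical point. After shrinking $V$, choose a smooth $\theta$ supported in $O$ and equal to one on $y(V)$. On $V$, the function $\theta\circ y^*$ is the indicator of $\{y^*(a)=y(a)\}$. By Lemma \ref{facts}(iii) it is constant almost everywhere.

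So each point of $\cU$ has a neighborhood in which either almost every pair or almost no pair is of the form $(a,y^*(a))$. These alternatives define disjoint open sets, so one of them holds along an entire branch. On an active branch it is the first, because $\cG$ is open. Since $\Gamma$ is closed, it contains the whole branch.

(b)$\Rightarrow$(c). A submersion is locally a projection in suitable coordinates. Hence the function $(x,\xi)\mapsto F(x,y^*(A(x,\xi));\xi)$ belongs to $\W$, with weak $x$-gradient $h$. By Fubini's theorem, $\E h$ is the weak gradient of $\Phi$. Both are smooth by Lemma \ref{smooth}, so $\grad\Phi=\E h$ everywhere.

For the remaining implications, fix $\theta$ and put $\varphi=\theta\circ y^*$. In the shift model with $F=\theta$ and density $p$, the gradient of $\Phi$ at zero is
\[
J(p):=-\int\varphi\,\nabla p .
\]

(c)$\Rightarrow$(b). By (c), $J(p)=\int p\,\nabla\varphi$ for every smooth compactly supported density, where $\nabla\varphi$ is the pointwise gradient. Such densities span the test functions, so $\varphi\in\W$.

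(b)$\Rightarrow$(d). The vector $\nabla\varphi(\xi)$ has mean $J(p)$ and is uniformly integrable over the given class. Its sample mean therefore satisfies the weak law of large numbers uniformly.

(d)$\Rightarrow$(b). Let $V'$ be a ball with closure in $V$, and choose a smooth density $p_0$, compactly supported in $V$, with $p_0\ge c>0$ on $V'$. Set $C=4\sup p_0$. Let $q_k$ be test functions on $V'$ with $|q_k|\le c$ and $\|q_k\|_{L^1}\to0$. For large $k$, the densities $p_k=(p_0+q_k)/(1+\int q_k)$ belong to the class, and they tend to $p_0$ in $L^1$.

Given $\delta>0$, choose $n$ so that the estimator has error at most $\delta$ with probability at least $3/4$ throughout the class. For large $k$, the laws of $n$ samples from $p_k$ and from $p_0$ are at total variation distance less than $1/2$. The two success events then intersect, so $\|J(p_k)-J(p_0)\|\le2\delta$. It follows that $J(q_k)\to0$.

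In particular, $J$ is continuous in the supremum norm on test functions on $V'$, so it is given by a finite vector measure $\nu$. If $\nu$ had a singular part, there would be a compact Lebesgue-null set $E\subset V'$ with $\nu(E)\ne0$. Cutoffs $0\le q_k\le c$ converging pointwise to $c\mathbf 1_E$ would contradict $J(q_k)\to0$. So $\nu$ is absolutely continuous, and (b) follows.

Finally, the absence of spurious minimizers clearly implies (a). If $\cU$ is connected, it is an active branch because $\cG\ne\emptyset$. Then (a) gives $\cU\subset\Gamma$, and Lemma \ref{tail} gives $\cS\subset\Gamma$. Every local minimizer lies in $\cS$ and is therefore global.
\end{proof}

\begin{remark}
Assumption \ref{as2} cannot be dropped. On the unit circle, the family $g(a,y)=-ay_1$, $a\in\RR$, has no spurious minimizer, yet $y^*$ jumps at zero. The exponent in \eqref{tailbound} cannot be improved either. For $g(a,y)=-\langle a,y\rangle$ on the circle we have $\lambda=\|a\|$. In the shift model with $F=y_1$ this gives $\|h\|=|a_2|/\|a\|^2$, which has an infinite second moment whenever the density of $a$ is positive at the origin.
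\end{remark}

\subsection{Explicit estimates for Gaussian data}

The constant in Lemma \ref{smooth} comes from compactness. We now make it explicit for a large class. Let $\N$ be a compact connected submanifold of the unit sphere of $\RR^d$, with the induced metric, and consider
\begin{equation}\label{tilt}
g(a,y)=g_0(y)-\langle a,y\rangle,\qquad \Phi(x)=\E\,F\big(x,y^*(A(x)+\sigma Z)\big).
\end{equation}
Here $g_0$, $F$ and $A$ are smooth and $Z$ is a standard Gaussian vector. Let $\rho_\sigma$ be the density of $\sigma Z$, and define the Gaussian width
\[
w=\E\max_{y\in\N}|\langle Z,y\rangle|\in\big[\sqrt{2/\pi},\sqrt d\,\big].
\]
Let $\cT$ be the set of $a$ with exactly two global minimizers $y^+$ and $y^-$, both nondegenerate.

\begin{theorem}\label{gauss}
The family in \eqref{tilt} is regular, and $\cU$ is connected. Moreover:
\begin{enumerate}
\item[(i)] For all $x$ and $t>0$, $\PP(\lambda(A(x)+\sigma Z)\le t)\le(4wt/\sigma)^2$.
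\item[(ii)] Suppose that $|F|\le\ell$, and that the first two derivatives of $F(\cdot,y)$ and of $A$ along unit-speed geodesics of $\M$ are bounded by $\ell$. Then the Hessian of $\Phi$ has norm at most $\ell(1+2\ell/\sigma)^2$.
\item[(iii)] For every $x$,
\begin{equation}\label{tie}
\grad\Phi(x)=\E h+\D A(x)^*\!\int_{\cT}\big(F(x,y^+)-F(x,y^-)\big)\frac{y^+-y^-}{\|y^+-y^-\|}\,\rho_\sigma(a-A(x))\,\dd\Hm^{d-1}(a).
\end{equation}
\item[(iv)] If $g$ has no spurious minimizer, then $\cT=\emptyset$. Otherwise, for every $\sigma>0$ there are smooth $F$ and $A$, with $\M=\RR$, such that $\E h=-\Phi'(x)\ne0$ for all $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P$ be the orthogonal projection onto $\T_y\N$. Then $B=-P$ is onto. On the unit sphere, $-\langle y,y'\rangle=\frac12\|y-y'\|^2-1$. Consequently, replacing $a$ by $a+sy$ keeps a critical point $y$ critical, and
\begin{equation}\label{shift}
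H(a+sy,y)=H(a,y)+sI .
\end{equation}
This verifies Assumption \ref{as2}. Every global minimizer is a subgradient of the convex function $\psi(a)=\max_y\{\langle a,y\rangle-g_0(y)\}$. So the minimizer is unique and equal to $\nabla\psi$ almost everywhere. For fixed $y$, the set $\{a:(a,y)\in\cU\}$ is convex. It contains $\grad g_0(y)+Ry$ for a large $R$ that does not depend on $y$. Since $\N$ is connected, so is $\cU$.

(i) For $s>0$ define $T_s(a)=a+sy^*(a)$ on $\cG$. The added term is minimized at $y^*(a)$. With \eqref{shift}, this gives
\[
T_s(\cG)\subset\cG,\qquad y^*(T_sa)=y^*(a),\qquad \lambda(T_sa)=\lambda(a)+s .
\]
In particular $T_s$ is injective. Its Jacobian is $\det(I+sH^{-1})$, which is at least $s/t$ on $\{\lambda\le t\}$.

Put $a_0=A(x)$, $\rho(a)=\rho_\sigma(a-a_0)$ and $S(a)=\max_y|\langle a-a_0,y\rangle|/\sigma$. Then
\[
\frac{\rho(a)}{\rho(T_sa)}=\exp\Big(\frac{2s\langle T_sa-a_0,y^*(a)\rangle-s^2}{2\sigma^2}\Big)\le e^{sS(T_sa)/\sigma}.
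\]
Integrating over $\{\lambda\le t\}$ and changing variables by $T_s$, we get
\[
\frac st\,\PP(\lambda\le t)\le\E\big[\mathbf 1\{s<\lambda\le s+t\}\,e^{sS/\sigma}\big].
\]
Now integrate over $0<s<\sigma/w$. For each value of $\lambda$, the indicator equals one on an interval of length at most $t$. Also, $S$ is a $1$-Lipschitz function of $Z$ with mean $w$. Gaussian concentration yields
\[
\frac{\sigma^2}{2w^2t}\,\PP(\lambda\le t)\le t\,\E e^{S/w}\le t\,e^{1+1/(2w^2)}\le6t ,
\]
which proves (i).

(ii) Write $\Phi(x)=\Psi(x,A(x))$ with $\Psi(x,a_0)=\int F(x,y^*(a))\rho_\sigma(a-a_0)\,\dd a$. Differentiate the kernel, and use $\E|Z_1|\le1$ and $\E|Z_1^2-1|\le1$. In unit directions, the derivatives $\partial_{a_0}\Psi$ and $\partial_x\partial_{a_0}\Psi$ are bounded by $\ell/\sigma$, and $\partial^2_{a_0}\Psi$ by $\ell/\sigma^2$. Along a unit-speed geodesic this gives $|\Phi''|\le\ell+3\ell^2/\sigma+\ell^3/\sigma^2$.

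(iii) Fix $x$ and let $\varphi=F(x,y^*(\cdot))$. Since $y^*=\nabla\psi$, Lemma \ref{facts}(iv) gives $\varphi\in BV_{\mathrm{loc}}$. As $\|\nabla\psi\|\le1$, the mass of the Laplacian of $\psi$ on a ball of radius $r$ is $\cO(r^{d-1})$. The same then holds for $|\D\varphi|$. We may therefore integrate by parts against the Gaussian:
\[
\nabla_{a_0}\Psi(x,a_0)=\int\rho_\sigma(a-a_0)\,\dd(\D\varphi)(a).
\]

Near a point outside $\Lambda$, the function $\psi$ is the maximum of finitely many smooth functions $\psi_i(a)=-g(a,y_i(a))$, where the $y_i=\nabla\psi_i$ are distinct continuations. Three distinct points of a sphere are not collinear. So the set on which three of the $\psi_i$ agree has codimension two. By Lemma \ref{small}, the complement of $\cG\cup\cT$ is therefore $\Hm^{d-1}$-null, and $\D\varphi$ vanishes on it.

On $\cG$ we have $\D\varphi=\nabla\varphi\,\dd a$. Together with $\grad_x\Psi$, this part contributes $\E h$. Near each of its points, $\cT$ is the smooth hypersurface $\psi_+=\psi_-$. Its unit normal towards the side where $y^+$ is optimal is $(y^+-y^-)/\|y^+-y^-\|$. The divergence theorem on the two sides gives the last term of \eqref{tie}.

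(iv) Crossing $\cT$ makes one of the two minimizers spurious. So $\cT=\emptyset$ if there is no spurious minimizer. If there is one, then $y^*\notin\W$ by Theorem \ref{main}, and the description of $\D\varphi$ above forces $\Hm^{d-1}(\cT)>0$. For some coordinate vector $e$, the smooth function
\[
b(x)=\int_\cT\frac{\langle e,y^+-y^-\rangle^2}{\|y^+-y^-\|}\,\rho_\sigma(a-xe)\,\dd\Hm^{d-1}(a)
\]
is then positive on $\RR$. Take $A(x)=xe$ and
\[
F(x,y)=\langle e,y\rangle-\E\langle e,y^*(xe+\sigma Z)\rangle+\tfrac12\int_0^xb(s)\,\dd s .
\]
Then $\Phi'=b/2$, while \eqref{tie} gives $\E h=\Phi'-b=-b/2$.
\end{proof}

\section{Deterministic Algorithm RieFBO and Its Convergence}

We turn to \eqref{det}, with $\M$ and $\N$ compact. We regard $g$ as a family with parameter $x$; the preceding definitions and lemmas apply in charts. Suppose that $g$ is regular and has no spurious minimizer. By Lemma \ref{tail}, the feasible set of \eqref{det} is exactly $\cS$. Replacing a lower level by its optimality conditions is a classical device, and it is invalid in general \citep{Mirrlees}. Here it is exact, and the resulting system satisfies a constraint qualification.

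Example \eqref{circle} shows that points with small hypergradient need not exist. We use the following measure instead.

\begin{definition}
For $z=(x,y)\in\cS$ let
\[
\chi(z)=\max\{-\dd f[X]:\ X\in\T_z\cC,\ \|X\|\le1,\ H+\nabla_XH\succeq0\}.
\]
The point $z$ is $\epsilon$-stationary if $\chi(z)^2\le\epsilon$.
\end{definition}

Where $H\succ0$, the manifold $\cC$ is locally the graph of $y^*$, and $\chi$ vanishes exactly when the hypergradient does. In general, $\chi(z)=0$ implies $\dd f[Y]\ge0$ for every $Y$ in the tangent cone of the feasible set. Indeed, $\nabla_YH\succeq0$ on $\ker H$ for such $Y$. With $X$ from Assumption \ref{as2}(ii) and $\delta>0$, small positive multiples of $Y+\delta X$ are then allowed in the maximum, and we let $\delta\to0$.

Fix a smooth retraction $R$ of $\cC$, defined for short tangent vectors. Algorithm \ref{algdet} is a feasible direction method in the spirit of \citet{Topkis}.

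\begin{algorithm}[ht]
\caption{{\bf Rie}mannian {\bf F}easible {\bf B}ilevel {\bf O}ptimization (RieFBO)}\label{algdet}
\KwIn{$K$, stepsize $\alpha$, constant $C$, feasible point $z^0=(x^0,y^0)$}
\For{$k=0,\dots,K-1$}{
Choose $X^k\in\argmin\{\dd f[X]:X\in\T_{z^k}\cC,\ \|X\|\le1,\ H+\nabla_XH\succeq C\alpha I\}$\;
Set $z^{k+1}=R_{z^k}(\alpha X^k)$\;
}
\end{algorithm}

\begin{theorem}\label{detthm}
Let $\M,\N$ be compact, let $f$ be smooth, and let $g$ be regular with no spurious minimizer. Take $c,C,\ell,\alpha_0$ from Lemma \ref{slater} below. Put $C'=C(1+2\ell/c)$ and $\Delta=f(z^0)-\min_\cS f$. Suppose that $\alpha=\sqrt\epsilon/(2C')$ is at most $\min\{\alpha_0,c/C\}$. Then every $y^k$ is a global minimizer of $g(x^k,\cdot)$, and some iterate with $k\le4C'\Delta/\epsilon$ is $\epsilon$-stationary.
\end{theorem}

\begin{lemma}\label{slater}
There are $c,C,\ell>0$ and $\alpha_0\in(0,1]$ such that the following hold at every $z\in\cS$. Some $X_0\in\T_z\cC$ with $\|X_0\|\le1$ satisfies $H+\nabla_{X_0}H\succeq cI$. For all $X\in\T_z\cC$ with $\|X\|\le1$ and all $0\le\alpha\le\alpha_0$, we have $|\dd f[X]|\le\ell$ and
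\[
f(R_z(\alpha X))\le f(z)+\alpha\,\dd f[X]+C\alpha^2,\qquad
\lambda(R_z(\alpha X))\ge\lambda_{\min}(H+\alpha\nabla_XH)-C\alpha^2 .
\]
\end{lemma}

\begin{proof}
If $H\succeq0$ and $\nabla_XH$ is positive definite on $\ker H$, then $H+s\nabla_XH\succ0$ for small $s>0$, by taking a Schur complement. This inequality persists at nearby points. Compactness of $\cS$ gives $c$. The other bounds follow from Taylor's theorem in a parallel frame along $\alpha\mapsto R_z(\alpha X)$, again with compactness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{detthm}]
Suppose $z^k\in\cS$, and let $X$ attain $\chi(z^k)$. With $s=C\alpha/c\le1$, the vector $(1-s)X+sX_0$ is feasible for the subproblem. Hence $\dd f[X^k]\le-\chi(z^k)+2s\ell$. Moreover,
\[
H+\alpha\nabla_{X^k}H=(1-\alpha)H+\alpha(H+\nabla_{X^k}H)\succeq C\alpha^2I .
\]
By Lemma \ref{slater}, $z^{k+1}\in\cS=\Gamma$ and
\[
f(z^{k+1})\le f(z^k)-\alpha\chi(z^k)+C'\alpha^2 .
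\]
If $\chi(z^k)>\sqrt\epsilon$, the decrease exceeds $\epsilon/(4C')$. This can happen at most $4C'\Delta/\epsilon$ times.
\end{proof}

Regularity in $x$ is a stronger requirement than regularity in the full parameter $a$. It nevertheless holds for almost every instance.

\begin{proposition}\label{generic}
Let $g$ be as in \eqref{tilt}, with $\N$ and $g_0$ semialgebraic and with no spurious minimizer. Let $A:\M\to\RR^d$ be smooth. For almost every $a_0\in\RR^d$, the family $(x,y)\mapsto g(A(x)+a_0,y)$ is regular.
\end{proposition}

\begin{proof}
The set $\cS$ of the family $g$ is semialgebraic, so it is a finite union of smooth manifolds $\Sigma$. By Sard's theorem, almost every $a_0$ is a regular value of each map $(x,z)\mapsto\pi(z)-A(x)$ on $\M\times\Sigma$. Fix such an $a_0$ and a point $z=(A(x)+a_0,y)\in\Sigma$. Every vector of $\RR^d\times\T_y\N$ can be written as $(\D A[u],v)+Y$ with $Y\in\T_z\Sigma$.

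The vector $Y$ is tangent to $\cC$. Since $H\succeq0$ along $\Sigma$ in both directions $\pm Y$, the quadratic form $\nabla_YH$ vanishes on $\ker H$. Subtracting $Y$ therefore preserves both parts of Assumption \ref{as2}, which thus holds for the new family.

By Lemma \ref{small}, for almost every $x$ all global minimizers are nondegenerate. There cannot be two of them. Otherwise both would continue as global minimizers of $g(a,\cdot)$ for all nearby $a$, contradicting the regularity of $g$.
\end{proof}

\section{Stochastic Algorithm RieDBO and Its Convergence}

The hypergradient may have infinite variance. Algorithm \ref{algsto} therefore damps the linear system in \eqref{hyper}. The tail bound makes the variance grow only logarithmically as the damping is removed.

\begin{algorithm}[ht]
\caption{{\bf Rie}mannian {\bf D}amped {\bf B}ilevel {\bf O}ptimization (RieDBO)}\label{algsto}
\KwIn{$K$, stepsize $\alpha$, damping $\tau$, tolerance $\vartheta$, initial point $x^0$}
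\For{$k=0,\dots,K-1$}{
Draw a fresh sample $\xi_k$ and compute $y^k=y^*(A(x^k,\xi_k))$\;
At $(x^k,y^k;\xi_k)$, run conjugate gradient from zero until $\|(H+\tau I)v-\grad_yF\|\le\vartheta\|\grad_yF\|$\;
Set $\tilde h^k=\grad_xF-\grad^2_{y,x}G[v]$ and $x^{k+1}=\Exp_{x^k}(-\alpha\tilde h^k)$\;
}
\end{algorithm}

We assume that $\M$ is complete and consider two settings.

\begin{assumption}\label{as3}
One of the following holds.
\begin{enumerate}
\item[(I)] The family $g$ is regular and satisfies condition (a) of Theorem \ref{main}, the instance is admissible, and $\M$ is compact.
\item[(II)] The problem has the form \eqref{tilt} with no spurious minimizer, the bounds of Theorem \ref{gauss}(ii) hold, and $\|\grad_yF\|\le\ell$.
\end{enumerate}
\end{assumption}

By Section 3, in both settings $\grad\Phi=\E h$, the Hessian of $\Phi$ is bounded by some $L$, and \eqref{tailbound} holds for all $x$ with some $\mu>0$. At lower-level solutions, both partial gradients of $F$ are bounded by some $\ell_f>0$, and $\|\grad^2_{y,x}G\|\le\ell_g$ for some $\ell_g>0$. In setting (II) we can take
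\[
L=\ell(1+2\ell/\sigma)^2,\qquad \mu=\sigma/(4w),\qquad \ell_f=\ell_g=\ell .
\]
Put $\kappa=\ell_g/\mu$ and let $\Delta>0$ be an upper bound on $\Phi(x^0)-\inf\Phi$.

\begin{theorem}\label{stothm}
Suppose Assumption \ref{as3} holds. Set
\[
\vartheta=\min\Big\{1,\frac{\epsilon}{64\kappa^2\ell_f^2}\Big\},\quad \tau=\vartheta\mu,\quad
V=\ell_f^2\big(2+16\kappa^2\log(1+1/\vartheta)\big),\quad \alpha=\frac{\epsilon}{4LV}.
\]
If $K\ge16LV\Delta/\epsilon^2$, then RieDBO satisfies
\[
\frac1K\sum_{k=0}^{K-1}\E\|\grad\Phi(x^k)\|^2\le\epsilon .
\]
Each iteration uses one sample, one lower-level solution, one gradient of $F$ and one Jacobian-vector product. If $\E\|H\|^3\le(\kappa_H\mu)^3$ for all $x$, the expected number of Hessian-vector products per iteration is at most $1+\sqrt{\kappa_H}\log(4\sqrt{\kappa_H}/\vartheta)$.
\end{theorem}

In setting (II), for fixed $\ell$ and $\sigma,\epsilon\le1$, the number of iterations is
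\begin{equation}\label{explicit}
K=\cO\Big(\frac{w^2}{\sigma^4\epsilon^2}\log\frac{4w}{\sigma\epsilon}\Big).
\end{equation}
No eigengap and no curvature bound appears in it. The following lemma controls the bias and the second moment.

\begin{lemma}\label{moments}
Conditionally on $x^k$, we have $\|\E\tilde h^k-\grad\Phi(x^k)\|^2\le\epsilon/4$ and $\E\|\tilde h^k\|^2\le V$.
\end{lemma}

\begin{proof}
By \eqref{tailbound}, every nonincreasing function $\phi\ge0$ satisfies
\begin{equation}\label{dominate}
\E\,\phi(\lambda)\le\frac2{\mu^2}\int_0^\mu t\,\phi(t)\,\dd t .
\end{equation}
In particular,
\[
\E\frac1\lambda\le\frac2\mu,\qquad
\E\frac1{(\lambda+\tau)^2}\le\E\frac1{\lambda(\lambda+\tau)}\le\frac2{\mu^2}\log(1+1/\vartheta).
\]
The stopping rule gives
\[
\|v-H^{-1}\grad_yF\|\le\frac{\ell_f\tau}{\lambda(\lambda+\tau)}+\frac{\vartheta\ell_f}{\lambda},\qquad
\|v\|\le\frac{2\ell_f}{\lambda+\tau}.
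\]
Since $\grad\Phi=\E h$, the bias is at most
\[
2\kappa\ell_f\vartheta\big(\log(1+1/\vartheta)+1\big)\le4\kappa\ell_f\sqrt\vartheta\le\sqrt\epsilon/2 ,
\]
where we used $\log(1+u)\le\sqrt u$. The second claim follows from $\|\tilde h^k\|^2\le2\ell_f^2+2\ell_g^2\|v\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stothm}]
By Taylor's theorem along the geodesic and Lemma \ref{moments},
\begin{align*}
\E[\Phi(x^{k+1})\mid x^k]
&\le\Phi(x^k)-\alpha\langle\grad\Phi(x^k),\E[\tilde h^k\mid x^k]\rangle+\frac{L\alpha^2V}2\\
&\le\Phi(x^k)-\frac\alpha2\|\grad\Phi(x^k)\|^2+\frac{\alpha\epsilon}8+\frac{L\alpha^2V}2 .
\end{align*}
Summing over $k$ bounds the average by $2\Delta/(\alpha K)+\epsilon/4+L\alpha V\le\epsilon$.

Let $r\le\|H\|/\lambda$ be the condition number of $H+\tau I$. After $j$ conjugate gradient steps, the relative residual is at most $2\sqrt r\,e^{-2j/\sqrt r}$. So at most $1+\frac12\sqrt r\log(2\sqrt r/\vartheta)$ steps are taken. This expression is increasing and concave for $r\ge1$. By \eqref{dominate}, $\E\lambda^{-3/2}\le4\mu^{-3/2}$, and H\"older's inequality gives $\E r\le3\kappa_H$. Jensen's inequality completes the proof.
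\end{proof}

\section{Applications to bilevel problems on matrix manifolds}\label{apps}

\subsection{Principal components and Procrustes problems}

Take $g(a,y)=-\langle a,y\rangle$, and scale each manifold below to have unit Frobenius norm.

Represent the Grassmannian by the orthogonal projectors $P$ of rank $k$ in the symmetric $n\times n$ matrices, where $0<k<n$. A projector is critical exactly when it commutes with $a$. The eigenvalues of $H$ are then positive multiples of $\alpha_i-\alpha_j$, where $\alpha_i$ and $\alpha_j$ are eigenvalues of $a$ on the range and on the kernel of $P$. So $H\succeq0$ forces $P$ to be a leading eigenspace, which is a global minimizer.

On the Stiefel manifold of $n\times k$ matrices with $k<n$, and on $SO(n)$, a point $Y$ is critical exactly when $a=YS$ with $S$ symmetric. Let $s_i$ be the eigenvalues of $S$. The eigenvalues of $H$ are positive multiples of $s_i+s_j$ for $i<j$ and, when $k<n$, of the $s_i$. On the Stiefel manifold, $H\succeq0$ thus means that $Y$ is a polar factor of $a$. On $SO(n)$ it means that at most one $s_i$ is negative, and that this one has the smallest modulus. These are the global solutions of the two Procrustes problems.

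None of these families has a spurious minimizer. Hence the hypergradient is unbiased for every admissible instance, although the solution maps are discontinuous. For Gaussian data, \eqref{explicit} holds with $w^2=\cO(nk)$, where $k=n$ for rotations. For the Grassmannian this follows from $|\langle Z,P\rangle|/\sqrt k\le\sqrt k\,\|Z\|_{\mathrm{op}}$, and in the other cases from $w^2\le d$. By Proposition \ref{generic}, Theorem \ref{detthm} applies to almost every deterministic instance.

\subsection{Discriminant analysis and nonlinear least squares}

The trace ratio problem on the Grassmannian is
\[
g((a_1,a_2),P)=-\frac{\langle a_1,P\rangle}{\langle a_2,P\rangle},\qquad a_2\succ0 .
\]
It is not linear in its parameters. If its value at $P$ is $-r$, then its value at $P'$ is $-r-\langle a_1-ra_2,P'\rangle/\langle a_2,P'\rangle$, and the numerator vanishes at $P$. So $P$ satisfies the second-order conditions exactly when it does for the linear problem with matrix $a_1-ra_2$. In that case the numerator is nonpositive everywhere, and $P$ is a global minimizer. It is the only one if it is nondegenerate.

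Perturbing $a_1$ by tangent vectors at $P$ verifies Assumption \ref{as2}(i), and perturbing it by $P-I$ verifies (ii). Neither perturbation changes $r$. Lemma \ref{small} gives uniqueness almost everywhere. Theorem \ref{main} and setting (I) of Theorem \ref{stothm} therefore apply.

Next let $g(a,y)=\frac12\|a-y\|^2$ on any compact connected submanifold of $\RR^d$. The cross-derivative is onto, and the minimizer is unique almost everywhere. At a critical point, replacing $a$ by $(1-s)a+sy$ changes $H$ into $(1-s)H+sI$. The family is thus regular with a single branch. By Theorem \ref{main}, the metric projection is weakly differentiable, as Stein's risk formula requires, if and only if the least squares problem never has a spurious minimizer.

\subsection{Lower levels with a biased hypergradient}

Consider \eqref{tilt} with $\dim\N=n$, and suppose that the affine hull of $\N$ has dimension greater than $n(n+3)/2$. A dimension count due to \citet{Kuiper} shows that spurious minimizers exist. Fix $(a,y)\in\cU$. The gradient and Hessian at $y$ have $n(n+3)/2$ components in total. So there is a vector $u$ such that $\langle u,\cdot\rangle$ is nonconstant on $\N$ but has zero gradient and Hessian at $y$. Then $(a+su,y)\in\cU$ for all real $s$, and $y$ cannot be a global minimizer for all of them.

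This applies, for example, to the best rank-one approximation of a symmetric tensor of order three, where $\N=\{u^{\otimes3}:\|u\|=1\}$. By Theorem \ref{gauss}(iv), hypergradient descent through such a lower level can follow the direction of steepest ascent in expectation.

\section{Conclusion}

For regular families, the correctness of the Riemannian hypergradient is decided by the branches of local minimizers of the lower level. Without spurious minimizers, the discontinuities of the solution map lie in a set too small to affect the gradient of an expectation. The deterministic and stochastic iteration bounds then extend to compact manifolds, up to one logarithm.

Several questions remain. RieDBO takes exact lower-level solutions, and we have not counted the gradient steps needed to approximate them. We do not know whether the factor $w^2$ or the logarithm in \eqref{explicit} is necessary. Finally, the constant $c$ in Theorem \ref{detthm} is positive for almost every instance covered by Proposition \ref{generic}, but we have no polynomial lower bound on it under a random perturbation.

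\end{document}
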